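\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{One-Dimensional Reductions of Stopping Problems under Knightian Uncertainty: Representation and Rigidity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Alvarez and Christensen studied Brownian factors whose drift is only known to lie in a Euclidean ball. They showed that the stopping value of a payoff depending on a linear index, or on the radius, is the lower envelope of its harmonic majorants of the same form. We determine the reach of this representation for payoff classes $h\cdot f(\phi)$, where a continuous weight $h$ and a continuous statistic $\phi$ are fixed and $f$ varies. We extend it to smooth nonexplosive elliptic diffusions and compact convex ambiguity sets, under an isoparametric condition and the existence of a positive harmonic function in the class. For a ball, these conditions are necessary for any nondegenerate reduction to one dimension, provided that $\phi$ has connected level sets and no extreme values. For Brownian factors and a ball we obtain, without this proviso, a complete list: every nondegenerate reducible class consists of exponentially weighted functions of a linear index or of the distance to an affine subspace. Vector-valued statistics add no further nondegenerate class with the envelope property. This rigidity fails when the ball is replaced by a cube, for which we solve explicitly classes outside the list.
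\end{abstract}

\noindent{\bf AMS Subject Classification:} 60G40, 60J60, 35J60, 91G80\\

\noindent{\bf Keywords:} $\kappa$-ambiguity, optimal stopping, dimension reduction, harmonic majorants, isoparametric functions.

\section{Introduction}

Explicit solutions of timing problems with several random factors usually rest on a reduction of dimension. One divides the payoff by a num\'eraire, finds that the quotient depends on a single statistic, and solves a problem on the line. Under Knightian uncertainty the reduction must also survive the choice of the worst case measure, which depends on the unknown value. It is therefore natural to ask which num\'eraires and statistics are available to an ambiguity averse decision maker.

The multiple priors model of \citet{GS} was formulated for Brownian information by \citet{CE}. The corresponding theory of optimal stopping is due to \citet{Ri} and \citet{CR}. Without ambiguity, the value of a one-dimensional problem is the envelope of the harmonic majorants of the payoff; see \citet{DY}, \citet{BL}, \citet{DK} and \citet{CI}. \citet{Ch} proved this for linear diffusions under drift ambiguity, and \citet{KM} gave a version for other nonlinear expectations on an interval. \citet{AC19} treated homogeneous payoffs of two geometric Brownian motions under rectangular ambiguity. Our starting point is Theorem~3.1 of \citet{AC21}. It gives the envelope formula and the stopping set for payoffs $f(a\cdot x)$ of a multidimensional Brownian motion with drift in a ball, and that paper also states a radial counterpart. In the other direction, \citet{Mo} shows that global harmonic majorants overestimate the value of a thin spike in dimension two or more, even without ambiguity. As far as we know, the classes for which the formula is exact have not been identified.

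This paper strengthens the theorem of \citet{AC21} to a necessary and sufficient condition. Theorem~\ref{rep} proves the representation for smooth nonexplosive elliptic diffusions and compact convex ambiguity sets. It assumes that the weight and the statistic satisfy a system of isoparametric identities and that the resulting ordinary differential equation has a positive solution. Theorem~\ref{nec} shows that, for a ball, every nondegenerate reduction arises in this way if the statistic has connected level sets and no extreme values. No smoothness of the weight or the statistic is assumed. For Brownian factors and a ball, Theorem~\ref{list} removes the restrictions on the statistic and finds the maximal classes: they are $e^{b\cdot x}f(a\cdot x)$ and $e^{b\cdot x}f(\dist(x,A))$, with $A$ an affine subspace and $b$ parallel to the level sets and not too long. For a cube the answer is different. There, Theorem~\ref{cube} solves all payoffs that are homogeneous in two sums of explicit product functions with no common term.

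The geometric input is the classification of isoparametric functions by Levi-Civita and \citet{Se}. Its use to classify solutions with invariant level surfaces is known for the heat equation; see \citet{MM}. The additional work here is to derive the identities from a stopping problem with merely continuous data, and to determine the weight. The weight is forced by the nonlinearity that ambiguity creates, and the list is incomplete when there is no ambiguity.

Section~2 sets up the problem. Section~3 proves the representation and its converse. Section~4 treats Brownian factors, Section~5 treats the cube, and Section~6 concludes.

\section{Factor Dynamics and the Stopping Problem}

Let $\Omega\subseteq\R^d$, $d\ge2$, be open and connected. On the canonical path space, let the factors satisfy
\[
dX_t=\mu(X_t)\,dt+\Sigma(X_t)\,dW_t
\]
under a reference measure. We assume that $\mu$ and $\Sigma$ are smooth, that $\Sigma$ is invertible, and that $X$ does not explode in $\Omega$. Let $K\subset\R^d$ be nonempty, compact and convex, and put $\sigma(p)=\max_{\theta\in K}\theta\cdot p$. By \emph{ball ambiguity} we mean $K=\{|\theta|\le\kappa\}$ with $\kappa>0$, so that $\sigma(p)=\kappa|p|$.

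Each progressively measurable $K$-valued process $\theta$ defines a prior $\Q^\theta$ with density process $\exp(-\int_0^t\theta_u\cdot dW_u-\frac12\int_0^t|\theta_u|^2du)$. Given $r>0$, the value of a Borel payoff $F$ is
\begin{equation}\label{value}
V_F(x)=\sup_\tau\inf_\theta\E^\theta_x\left[e^{-r\tau}F(X_\tau)\one_{\{\tau<\infty\}}\right].
\end{equation}
Since one may decline to stop, $F$ and $F^+$ have the same value. We therefore take $F\ge0$ throughout.

Let $\cA$ be the generator of $X$ under the reference measure, and write
\[
Du=\Sigma^T\nabla u,\qquad \cH u=\cA u-\sigma(Du)-ru.
\]
We call $u$ \emph{harmonic} if it is $C^2$ and $\cH u=0$. We call it \emph{superharmonic} if it is finite and lower semicontinuous, and $\cH\eta(x)\le0$ whenever a $C^2$ function $\eta$ touches it from below at $x$. Superharmonicity is a local property. It is preserved by positive multiples, minima, and increasing limits that are finite.

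The difference of two harmonic functions solves a linear elliptic equation with smooth leading coefficients and locally bounded drift. We shall use the following consequences; see \citet{GT} and, for unique continuation, \citet{Ar}.
\begin{itemize}
\item Such a difference obeys the strong maximum principle and Hopf's lemma. On a connected open set, it vanishes identically if it vanishes on an open subset.
\item On a connected open set, a nonconstant ratio of positive harmonic functions has no local extremum.
\item On a connected open set, a sequence of nonnegative harmonic functions that is bounded at one point has a subsequence converging in $C^2_{\rm loc}$.
\end{itemize}

The next two lemmas are versions of standard verification results. We include proofs because we impose no growth condition. The change of measure in the first follows \citet{BL}.

\begin{lemma}\label{ver}
(A) Let $U\ge F$ be harmonic on $\Omega$, and let $\theta^*(x)\in K$ be a Borel maximizer of $\theta\cdot DU(x)$. Then, for the prior generated by $\theta^*(X_t)$,
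\[
V_F(x)\le\sup_\tau\E_x^{\theta^*}\left[e^{-r\tau}F(X_\tau)\one_{\{\tau<\infty\}}\right]\le U(x).
\]
(B) Let $\tau$ be the exit time from an open set $G\subseteq\Omega$. Let $U$ be positive and harmonic near $\overline G\cap\Omega$, with $D\log U$ bounded on $G$. Given a prior $\Q^\theta$, let $\tilde\Q$ be the measure under which $W$ has drift $D\log U(X_t)\one_{\{t<\tau\}}-\theta_t$. Then, for $x\in G$ and every event $B\subseteq\{\tau<\infty\}$ determined by time $\tau$,
\[
\E^\theta_x\left[e^{-r\tau}U(X_\tau)\one_B\right]\ge U(x)\,\tilde\Q(B).
\]
\end{lemma}

\begin{proof}
In (A), $e^{-rt}U(X_t)$ is a nonnegative local martingale under $\Q^{\theta^*}$. In (B), put $Z_t=D\log U(X_t)$ and $W_t^\theta=W_t+\int_0^t\theta_u\,du$. Up to time $\tau$,
\[
d\big(e^{-rt}U(X_t)\big)=e^{-rt}U(X_t)\left[(\sigma(Z_t)-\theta_t\cdot Z_t)\,dt+Z_t\cdot dW^\theta_t\right].
\]
The drift is nonnegative. Hence $e^{-rt}U(X_t)/U(x)$ dominates the stochastic exponential of $\int Z\cdot dW^\theta$, which is the density process of $\tilde\Q$ with respect to $\Q^\theta$.
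\end{proof}

\begin{lemma}\label{snell}
Let $F\not\equiv0$ be continuous. Every superharmonic majorant of $F$ dominates $V_F$. If $V_F$ is finite, then it is positive, superharmonic, and harmonic outside $\supp F$.
\end{lemma}

\begin{proof}
Exhaust $\Omega$ by smooth relatively compact domains $\Omega_n$, with exit times $\tau_n$. Choose $F_n\in C_c^\infty(\Omega_n)$ with $0\le F_n\uparrow F$. The obstacle problem
\[
\max(\cH u_n,F_n-u_n)=0\ \text{ in }\Omega_n,\qquad u_n=0\ \text{ on }\partial\Omega_n,
\]
has a solution in $W^{2,p}(\Omega_n)$ for all $p<\infty$. This follows by the usual penalization \citep[Chapter~1]{Fr}, since the maximum principle bounds the penalty in $\cH u+j(F_n-u)^+=0$ by $\sup|\cH F_n|$. The function $u_n$ is superharmonic by the maximum principle for $W^{2,p}$ functions. It is harmonic where $u_n>F_n$, and positive in $\Omega_n$ once $F_n\not\equiv0$.

Let $w\ge F_n$ be superharmonic near $\overline\Omega_n$. If $u_n-w$ had a positive maximum $c$, then $u_n$ would be harmonic near the maximum point. There $u_n-c$ would touch $w$ from below with $\cH(u_n-c)=rc>0$. Thus $u_n\le w$. In particular, $u_n$ increases to a limit $u$, which lies below every superharmonic majorant of $F$. If $u$ is finite, it has all the stated properties. It remains to show that $u=V_F$.

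By It\^o's formula for $W^{2,p}$ functions \citep[Section~2.10]{Kr}, stopping when $u_n=F_n$ yields at least $u_n(x)$ under every prior. So $u\le V_F$. The same formula shows that a feedback $\theta^n$ maximizing $\theta\cdot Du_n$ satisfies
\begin{equation}\label{trunc}
\E_x^{\theta^n}\left[e^{-r\tau}F_m(X_\tau)\one_{\{\tau<\tau_m\wedge m\}}\right]\le u(x)
\end{equation}
for all $\tau$ and $m\le n$. On each finite horizon the densities of the priors form a weakly compact subset of $L^1$ \citep{Be,CE}. A diagonal argument gives one prior for which \eqref{trunc} holds for all $\tau$ and $m$. Monotone convergence gives $V_F(x)\le u(x)$.
\end{proof}

\section{Payoff Depending on a Weighted Statistic}

For continuous $h:\Omega\to(0,\infty)$ and $\phi:\Omega\to\R^n$, define the payoff class
\[
\cC(h,\phi)=\{h\cdot f(\phi): f\ge0\text{ Borel}\}.
\]
We call $\ell,\rho\in C^2(\Omega)$ an \emph{isoparametric pair} if $|D\rho|=1$, $D\ell\cdot D\rho=0$, and
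\begin{equation}\label{iso}
\cA\rho,\qquad\cA\ell,\qquad|D\ell|,\qquad\sigma(\alpha D\ell+\beta D\rho)\quad(\alpha,\beta\in\R)
\end{equation}
depend on $x$ only through $\rho(x)$. Under ball ambiguity the last requirement follows from the others. Since $\rho$ is a submersion, its range $J$ is an open interval, and the quantities \eqref{iso} are continuous functions on $J$. Define
\[
\Lambda(\rho,\alpha,\beta)=\sigma(\alpha D\ell+\beta D\rho)-\beta\,\cA\rho-\alpha\left(\cA\ell+\tfrac12|D\ell|^2-r\right).
\]
By the chain rule, $e^\ell g(\rho)$ is harmonic exactly when
\begin{equation}\label{ode}
\tfrac12g''(y)=\Lambda(y,g(y),g'(y)).
\end{equation}
The function $\Lambda$ is positively homogeneous and Lipschitz in $(\alpha,\beta)$, locally uniformly in $y$. Initial value problems for \eqref{ode} therefore have unique solutions on all of $J$. By uniqueness, a nonnegative solution is positive or identically zero. Likewise, two solutions are proportional if their ratio has a critical point at which both are positive.

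\begin{theorem}\label{rep}
Let $(\ell,\rho)$ be an isoparametric pair for which \eqref{ode} has a positive solution on $J$. Let $F=e^\ell f(\rho)$, with $f\ge0$ Borel, and let $x\in\Omega$.

\noindent(A) With $\inf\emptyset=\infty$,
\begin{equation}\label{env}
V_F(x)=e^{\ell(x)}\inf\{g(\rho(x)): g\text{ solves \eqref{ode} and }g\ge f\text{ on }J\}.
\end{equation}
The infimum is attained when it is finite.

\noindent(B) We have $V_F(x)=F(x)$ if and only if $\rho(x)$ maximizes $f/g$ for some positive solution $g$.

\noindent(C) Let $g$ attain the infimum at $x$, and let $\theta^*$ be a Borel maximizer of $\theta\cdot(g(\rho)D\ell+g'(\rho)D\rho)$ over $K$. Then $\Q^{\theta^*}$ is a worst case measure at $x$, that is,
\[
V_F(x)=\sup_\tau\E_x^{\theta^*}\left[e^{-r\tau}F(X_\tau)\one_{\{\tau<\infty\}}\right].
\]
\end{theorem}

\begin{proof}
Put $y=\rho(x)$ and let $v$ denote the infimum. Solutions with data near $(0,\pm1)$ at $y$ change sign, so nonnegative solutions satisfy $|g'(y)|\le Cg(y)$. A finite infimum is therefore attained. Lemma~\ref{ver}(A) gives $V_F(x)\le e^{\ell(x)}v$, and it will give (C) once (A) is proved.

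Since $V_F\ge F$, it remains to show that $V_F(x)\ge me^{\ell(x)}$ whenever $f(y)<m<v$. We use a balancing argument in the spirit of \citet{Ch}. Let $g_p$ be the solution with $g_p(y)=m$ and $g_p'(y)=p$, and put
\[
P_+=\{p:g_p(z)<f(z)\text{ for some }z>y\},\qquad P_-=\{p:g_p(z)<f(z)\text{ for some }z<y\}.
\]
These sets are open. They cover $\R$ because $m<v$. Both are nonempty, because $g_p$ becomes negative on the corresponding side when $p\to\mp\infty$. Hence they have a common point $p$. Write $g=g_p$ and choose $z_-<y<z_+$ with $g(z_\pm)<f(z_\pm)$. If $g$ vanishes between $y$ and $z_\pm$, replace $z_\pm$ by the zero nearest to $y$. Then
\[
g>0\ \text{ on }(z_-,z_+),\qquad 0\le g(z_\pm)\le f(z_\pm).
\]
At most one of $g(z_\pm)$ is zero. Otherwise the ratio of $g$ to a positive solution would have an interior maximum, and the two would be proportional.

Suppose that both are positive. Apply Lemma~\ref{ver}(B) to $U=e^\ell g(\rho)$ on $\{z_-<\rho<z_+\}$. Under $\tilde\Q$, the process $\rho(X)$ has unit volatility and bounded drift until it exits, so the exit time is finite. Stopping at that time yields at least $U(x)=me^{\ell(x)}$ under every prior.

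Suppose instead that $g(z_-)=0$, the other case being symmetric. Apply the lemma on $\{z_-+\varepsilon<\rho<z_+\}$. The zero of $g$ is simple, so at level $z$ the $\tilde\Q$-drift of $\rho(X)$ is
\[
\frac{g'(z)}{g(z)}+\cA\rho-\theta_t\cdot D\rho\ \ge\ \frac1{z-z_-}-C,
\]
with $C$ independent of $\varepsilon$ and $\theta$. If $\Phi'(z)=(z-z_-)^{-2}e^{2Cz}$, then $\Phi(\rho(X))$ is a bounded submartingale until the exit. Since $\Phi(z)\to-\infty$ as $z\downarrow z_-$, the probability of exiting at $z_+$ tends to one as $\varepsilon\downarrow0$. Stopping when $\rho(X)$ reaches $z_+$ therefore yields at least $me^{\ell(x)}$ under every prior. This proves (A).

By (A), $V_F(x)=F(x)$ exactly when a nonnegative multiple of a positive solution dominates $f$ and equals it at $y$. This is (B).
\end{proof}

For Brownian motion under ball ambiguity, the choice $\ell=0$, $\rho=a\cdot x/|a|$ gives Theorem~3.1 of \citet{AC21}. The choice $\ell=0$, $\rho=|x|$ on $\R^d\setminus\{0\}$ gives its radial counterpart.

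The theorem also covers state-dependent dynamics. Suppose that $d=2$ and that $\mu$ and $\Sigma$ depend only on $x_1$. For every $K$ and every $\gamma\in\R$,
\[
\rho=\int\frac{dx_1}{|Dx_1|},\qquad \ell=\gamma\left(x_2-\int\frac{Dx_1\cdot Dx_2}{|Dx_1|^2}\,dx_1\right)
\]
is an isoparametric pair. Its class consists of the payoffs $e^{\gamma x_2}f(x_1)$, where for instance $x_2$ is a log-price and $x_1$ a volatility factor.

\subsection{Necessity of the Isoparametric Condition}

Let $h>0$ and $\phi:\Omega\to\R$ be merely continuous, and let $I$ be the interior of the range of $\phi$. Consider the values of the payoffs $hf(\phi)$ with $f\ge0$ continuous and compactly supported in $I$. We call $(h,\phi)$ a \emph{nondegenerate reduction} if these values are finite, belong to $\cC(h,\phi)$, and are not all multiples of one function. This definition involves neither a formula nor a differential equation.

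Our first lemma produces a continuum of harmonic functions in the class.

\begin{lemma}\label{family}
Let $(h,\phi)$ be a nondegenerate reduction. For every sufficiently large interval $[t_1,t_2]\subset I$ there are positive superharmonic functions $U_\lambda\in\cC(h,\phi)$, $\lambda\in[0,1]$, with the following properties.
\begin{itemize}
\item[(A)] $U_0$ is harmonic on $\{\phi>t_1\}$, and $U_1$ is harmonic on $\{\phi<t_2\}$.
\item[(B)] On $S=\{t_1<\phi<t_2\}$, every $U_\lambda$ is harmonic, and $\lambda\mapsto U_\lambda$ is continuous in $C^2_{\rm loc}(S)$.
\item[(C)] On $S$, the ratio $s=U_1/U_0$ is a continuous strictly increasing function of $\phi$.
\end{itemize}
\end{lemma}

\begin{proof}
Take nonzero payoffs $F_0$ and $F_1$ as in the definition, supported in $\{\phi<t_1\}$ and $\{\phi>t_2\}$ respectively. Let $U_\lambda$ be the value of $(1-\lambda)F_0+\lambda F_1$. Lemma~\ref{snell} gives positivity, superharmonicity and the harmonicity statements.

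The value is monotone and positively homogeneous in the payoff, so $U_\lambda$ is pointwise continuous in $\lambda\in(0,1)$. A single compact path meets every level of $\phi$ occurring in $\supp F_1$. Hence $U_0/h$ has a positive lower bound on $\supp F_1$, and $\lambda F_1\le(1-\lambda)U_0$ for small $\lambda$. Since the supports are disjoint, Lemma~\ref{snell} gives $U_\lambda=(1-\lambda)U_0$ for such $\lambda$. The same argument applies near $\lambda=1$. Compactness of harmonic functions now gives (B).

Let $u\in\cC(h,\phi)$ be positive and superharmonic. We claim that $u/U_1$ is a nonincreasing function of $\phi$ on $S$. Otherwise there are levels $y<y'$ and a constant $c$ such that $u/U_1<c$ at $y$ and $u/U_1>c$ at $y'$. Define $w=\min(U_1,u/c)$ on $\{\phi<y'\}$ and $w=U_1$ elsewhere. Then $w=U_1$ near $\{\phi=y'\}$, so $w$ is a superharmonic majorant of $F_1$. It is smaller than $U_1$ at level $y$, which contradicts Lemma~\ref{snell}. Symmetrically, $u/U_0$ is nondecreasing. In particular, $s$ is nondecreasing, and if $s$ is constant then all such $u$ are proportional on $S$.

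By assumption, two of the values are not proportional. They are continuous near any extreme level of $\phi$, so their ratio differs at two levels in $I$. If $(t_1,t_2)$ contains these two levels, then $s$ is not constant. A path from level $t_1$ to level $t_2$ shows that some component of $S$ meets every level in $(t_1,t_2)$. On that component, $s$ is not constant on any open subset, and its range is an interval. This proves (C).
\end{proof}

A \emph{box} for a $C^2$ function $s$ is an open set with a $C^2$ chart onto a product of intervals, whose first coordinate is $s$. Every noncritical point lies in a box. The next lemma is where ambiguity produces rigidity.

\begin{lemma}\label{local}
Assume ball ambiguity. Let $(U_\lambda)_{\lambda\in[0,1]}$ be positive harmonic functions on $O$ that depend continuously on $\lambda$ in $C^2_{\rm loc}$. Suppose that $O$ is a box for $s=U_1/U_0$ and that every $U_\lambda/U_0$ is a function of $s$. Put $\ell_0=\log U_0$. Then
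\begin{equation}\label{five}
|Ds|,\qquad m:=\frac{D\ell_0\cdot Ds}{|Ds|^2},\qquad|D\ell_0|,\qquad\cA s,\qquad\cA\ell_0
\end{equation}
are functions of $s$ on $O$. Consequently,
\begin{equation}\label{pair}
\rho=\int\frac{ds}{|Ds|},\qquad\ell=\ell_0-\int m\,ds
\end{equation}
is an isoparametric pair on $O$.
\end{lemma}

\begin{proof}
Write $U_\lambda=U_0e^{\gamma_\lambda(s)}$ and $n=|D\ell_0-mDs|/|Ds|$. At a fixed level $y$, the slope $p=\gamma_\lambda'(y)$ takes every value in $[0,1/y]$ as $\lambda$ varies. Harmonicity of $U_\lambda$ reads
\begin{equation}\label{key}
\frac{\gamma_\lambda''(y)+p^2}{2}=\frac{\kappa}{|Ds|}\sqrt{(p+m)^2+n^2}-p\left(\frac{\cA s}{|Ds|^2}+m\right)-\frac{\cA\ell_0+\frac12|D\ell_0|^2-r}{|Ds|^2}.
\end{equation}
Thus the right side is the same function of $p\in[0,1/y]$ at all points of the level.

Suppose that $n>0$ at one of these points. The second derivative in $p$ is then
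\[
\frac{\kappa n^2}{|Ds|}\big((p+m)^2+n^2\big)^{-3/2}>0,
\]
so $n>0$ on the whole level. The power $-2/3$ of this expression is a quadratic polynomial in $p$, which determines $m$, $n$ and $|Ds|$. The affine part of \eqref{key} then determines $\cA s$ and $\cA\ell_0$. So the quantities \eqref{five} are constant on this level.

Suppose next that $n$ vanishes on an open interval of levels. There $\ell_0$ is a function of $s$, so $U_\lambda=e^{\eta_\lambda(s)}$. With $q=\eta_\lambda'(y)$, harmonicity reads
\begin{equation}\label{key2}
\tfrac12\big(\eta_\lambda''(y)+q^2\big)|Ds|^2=\sigma(qDs)-q\,\cA s+r.
\end{equation}
The slopes $q$ include an interval on which they have one sign. After division by $|Ds|^2$, the right side is affine on that interval, with constant term $r/|Ds|^2$. Hence $|Ds|$, and then $\cA s$, are constant on the level. The chain rule handles the other three quantities.

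The levels of these two kinds are dense, so the first assertion follows by continuity. Since $|Ds|$ and $m$ are $C^1$, the functions \eqref{pair} are $C^2$. The chain rule gives the second assertion.
\end{proof}

\begin{theorem}\label{nec}
Assume ball ambiguity. Let $h>0$ and $\phi:\Omega\to\R$ be continuous. Suppose that $\phi$ has connected level sets and attains neither a maximum nor a minimum. Then the following are equivalent.
\begin{itemize}
\item[(A)] $(h,\phi)$ is a nondegenerate reduction.
\item[(B)] There is an isoparametric pair $(\ell,\rho)$ such that $\rho$ is a strictly increasing function of $\phi$, $he^{-\ell}$ is a function of $\phi$, and \eqref{ode} has two nonproportional positive solutions.
\end{itemize}
In that case Theorem~\ref{rep} applies to every payoff in $\cC(h,\phi)$.
\end{theorem}

\begin{proof}
Assume (B), and let $g_0,g_1$ be the two solutions. By \eqref{env}, the values in question are finite and belong to the class. Let $0\le\chi\le1$ be continuous, compactly supported, and equal to one at two levels. The value of $e^\ell(\chi g_i)(\rho)$ equals $e^\ell g_i(\rho)$ at both levels. Since $g_1/g_0$ is strictly monotone, these two values are not proportional.

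Assume (A), and take $S$ and $s$ from Lemma~\ref{family}. Every level set $\{s=y\}$ in $S$ contains a noncritical point. Indeed, it is touched by a ball contained in $\{s<y\}$, and Hopf's lemma applies there to $yU_0-U_1$. Let $c>0$ be the value of $|Ds|$ at that point. By Lemma~\ref{local}, the part of the level set on which $|Ds|=c$ is relatively open. It is also closed, so it is the whole level set. The quantities \eqref{five} are thus locally constant, and hence constant, on each level set. So \eqref{pair} defines an isoparametric pair on $S$.

Consider the pairs obtained from two nested intervals $[t_1,t_2]$. The two functions $\rho$ are increasing functions of each other with $|D\rho|=1$, so they differ by a constant. The two functions $\ell$ differ by a function of $\rho$, which is constant because $D\ell\cdot D\rho=0$. The pairs therefore patch to a pair on $\Omega$.

The functions $U_0$ give positive solutions of \eqref{ode} on every compact subinterval of $J$. Normalize their initial data at a fixed point to have length one, and pass to a limit. This gives a positive solution on $J$. If it were unique up to a factor, \eqref{env} would make all values proportional.
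\end{proof}

\section{Payoff Classes for Brownian Factors}

From now on $X$ is a standard Brownian motion, and $\R^d\setminus\Omega$ is closed and polar. A \emph{model} is a pair $(b,\rho)$ of one of two types.
\begin{itemize}
\item \emph{Planar:} $\rho(x)=a\cdot x$ with $|a|=1$, and $b\in E:=a^\perp$. We put $k=1$.
\item \emph{Tubular:} $\rho(x)=\dist(x,z+E)$, where $E$ is a linear subspace of codimension $k\ge2$, and $b\in E$. We call $z+E$ the axis.
\end{itemize}
The level sets of $\rho$ off the axis are the \emph{leaves}, and they are connected. Two models are the same if they have the same leaves and the same $b$. A \emph{model function} has the form $e^{b\cdot x}g(\rho)$, and the \emph{model class} is $\cC(e^{b\cdot x},\rho)$.

Until Subsection~\ref{anyK} we assume ball ambiguity. Off the axis, $(b\cdot x,\rho)$ is an isoparametric pair, and \eqref{ode} becomes
\begin{equation}\label{modelode}
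g''+\frac{k-1}{y}g'+(|b|^2-2r)g=2\kappa\sqrt{g'^2+|b|^2g^2}.
\end{equation}
The second term is absent for $k=1$. Put $\psi_\pm=\kappa\pm\sqrt{\kappa^2+2r}$. Where $g>0$, the slope $p=g'/g$ satisfies
\begin{equation}\label{ric}
p'=R(p)-\frac{k-1}{y}p,\qquad R(p)=(\psi_+-\zeta)(\zeta-\psi_-),\qquad\zeta=\sqrt{|b|^2+p^2}.
\end{equation}

\begin{lemma}\label{threshold}
Equation \eqref{modelode} has a positive solution if $|b|\le\psi_+$, and two nonproportional ones if $|b|<\psi_+$. If $|b|>\psi_+$, then no model function is positive and superharmonic on $\Omega$.
\end{lemma}

\begin{proof}
If $|b|=\psi_+$, take $g\equiv1$. If $|b|<\psi_+$, then $g''=R(0)g>0$ at every critical point where $g>0$. The solution $g_c$ with $g_c(c)=1$ and $g_c'(c)=0$ therefore has a strict global minimum at $c$.

If $|b|>\psi_+$, the inequality persists when $r$ is replaced by a slightly larger $r'$. For the rate $r'$ and large $y$, \eqref{ric} gives $p'\le-\varepsilon(1+p^2)$ with $\varepsilon>0$. Hence there is a solution $g$ that is positive between two zeros. Between them, $w=e^{b\cdot x}g(\rho)$ satisfies $\cH w=(r'-r)w>0$. A multiple of $w$ would touch any positive superharmonic model function from below, which is impossible.
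\end{proof}

We use the theorem of Levi-Civita and \citet{Se} in the following form; see \citet{Br} for an analytic proof. \emph{Let $\rho$ be $C^2$ on a connected open subset of $\R^d$, with $|\nabla\rho|=1$ and with $\Delta\rho$ a function of $\rho$. Then, up to sign and an additive constant, $\rho$ is linear or is the distance to an affine subspace of codimension at least two.}

\begin{lemma}\label{shape}
In the setting of Lemma~\ref{local}, suppose that $U_0$ and $U_1$ are positive and harmonic on a connected open set $G\supseteq O$. Suppose also that $\R^d\setminus G$ is polar, or that the level sets of $s$ in $G$ are closed in $\R^d$. Then $U_0$ and $U_1$ are functions of a common model on $G$. Moreover, $G$ misses the axis, and $s$ is a strictly monotone function of $\rho$.
\end{lemma}

\begin{proof}
Since $r>0$, neither $U_0$ nor $U_1$ is constant on an open set. Shrink $O$ so that their gradients do not vanish. Then they are smooth, and so is the pair \eqref{pair}. By the theorem just quoted, we may take $\rho$ to be planar or tubular.

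Use local product coordinates $(\rho,e,w)$, with $e\in\mathbb S^{k-1}$ and $w\in E$; omit $e$ if $k=1$. The function $\ell$ does not depend on $\rho$, while
\[
|\nabla\ell|^2=\rho^{-2}|\nabla_e\ell|^2+|\nabla_w\ell|^2,\qquad\Delta\ell=\rho^{-2}\Delta_e\ell+\Delta_w\ell
\]
depend only on $\rho$. Hence $|\nabla_e\ell|$, $|\nabla_w\ell|$, $\Delta_e\ell$ and $\Delta_w\ell$ are constant. Bochner's formula in each factor gives
\[
\nabla_w^2\ell=0,\qquad|\nabla^2_e\ell|^2+(k-2)|\nabla_e\ell|^2=0.
\]
For $k\ge3$ this forces $\nabla_e\ell=0$. For $k=2$, the derivative of $\ell$ in the angle $\vartheta$ around the axis is a constant $\omega$. Thus, locally,
\begin{equation}\label{spiral}
U_i=e^{b\cdot x+\omega\vartheta}g_i(\rho),\qquad i=0,1,
\end{equation}
with $b\in E$, and with $\omega=0$ unless $k=2$.

Extend each $g_i$ as a solution of \eqref{ode} for the pair $(b\cdot x+\omega\vartheta,\rho)$. By unique continuation, \eqref{spiral} persists along every path in $G$ off the axis, with $\vartheta$ continued along the path. If $k=2$, some circle around the axis through $O$ lies in $G$. Under the first assumption almost every such circle does, because a polar set has Hausdorff dimension at most $d-2$. Under the second, every such circle does, because $s$ stays constant along it. Going once around the circle gives $\omega=0$.

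The axis does not disconnect $G$, so \eqref{spiral} holds on all of $G$ off the axis. The solutions $g_0$ and $g_1$ are not proportional, so $s=g_1/g_0$ is strictly monotone in $\rho$. A point of the axis in $G$ would be a local extremum of $s$, which is impossible.
\end{proof}

We can now list the solvable classes in the setting of \citet{AC21}.

\begin{theorem}\label{list}
Let $X$ be a Brownian motion, and assume ball ambiguity.

\noindent(A) Let $h>0$ and $\phi:\R^d\to\R$ be continuous. If $(h,\phi)$ is a nondegenerate reduction, then $\cC(h,\phi)$ is contained in a model class with $|b|\le\psi_+$. Theorem~\ref{rep} applies, off the axis, to every such model class.

\noindent(B) Let $h>0$ and $\phi:\Omega\to\R^n$ be continuous on $\Omega$, with $n$ arbitrary. Let $\cU$ be the set of positive harmonic functions on $\Omega$ that belong to $\cC(h,\phi)$, and suppose that it has two nonproportional members. Then
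\begin{equation}\label{envelope}
V_F=\inf\{U\in\cU:U\ge F\}\quad\text{for every continuous }F\in\cC(h,\phi)
\end{equation}
if and only if $\cC(h,\phi)$ is the restriction to $\Omega$ of a model class with $|b|\le\psi_+$.
\end{theorem}

\begin{proof}[Proof of (A)]
The last sentence follows from Lemma~\ref{threshold}. For the first, take $U_\lambda$, $S$ and $s$ from Lemma~\ref{family}.

\emph{Step 1: each component of $S$ carries a model.} Let $G$ be a component. Its boundary is nonempty, and $\phi$ takes only the values $t_1,t_2$ there. Hence $s$ is not constant on $G$, and its level sets in $G$ are closed in $\R^d$. Lemma~\ref{shape} gives a model on $G$. The intersection of $G$ with a leaf is open and closed in the leaf. Therefore $G=\{\rho_1<\rho<\rho_2\}$, and $\phi$ is strictly monotone in $\rho$ on $G$.

\emph{Step 2: neighbouring components carry the same model.} Let $G\ne G'$ be components of $S$ lying in one component $C$ of $\{\phi<t_2\}$, with models $(b,\rho)$ and $(b',\rho')$. By unique continuation, $U_1$ is a function of both models on $C$.

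Suppose first that $\log U_1$ is not affine on $C$. Then $p$ is not constant, since in the tubular case \eqref{ric} has no nonzero constant solution. So $|\nabla\log U_1|^2=|b|^2+p(\rho)^2$ is a nonconstant function of $\rho$, and likewise of $\rho'$. The two families of leaves thus agree on an open set, and hence everywhere. Both $b$ and $b'$ equal the tangential part of $\nabla\log U_1$.

Suppose next that $\log U_1$ is affine on $C$. If both models are planar, then the disjoint slabs $G$ and $G'$ are parallel, and again $b=b'$. It remains to exclude that one of them, say $G$, is tubular. In that case $U_1$ is a multiple of $e^{b\cdot x}$ on $C$, so $e^{b\cdot x}$ is harmonic on $\R^d$. Write $U_0=e^{b\cdot x}g(\rho)$ on $G$ and fix $y\in(\rho_1,\rho_2)$. Let $F=U_0\chi(\rho)$, where $0\le\chi\le1$ is continuous, supported in $(\rho_1,\rho_2)$, and equal to one at $y$. Lemma~\ref{snell} and Lemma~\ref{ver}(B), applied to $e^{b\cdot x}$ on $\{\rho<y\}$, give
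\[
U_0\ge V_F\ge g(y)e^{b\cdot x}\quad\text{on }\{\rho<y\}.
\]
So $g$ is nonincreasing, and $\phi$ increases with $\rho$ on $G$. It follows that $C\subseteq\{\rho<\rho_2\}$, and hence $G'\subseteq\{\rho\le\rho_1\}$. This set contains no hyperplane, so $G'$ is tubular too. By symmetry, $G\subseteq\{\rho'\le\rho_1'\}$. The latter set is convex and disjoint from $G'$, whereas the convex hull of $G$ contains $G'$. This is a contradiction.

The same argument, with $U_0$ and $U_1$ interchanged, applies within a component of $\{\phi>t_1\}$.

\emph{Step 3: the model is global.} The components of $\{\phi<t_2\}$ and $\{\phi>t_1\}$ form an open cover of $\R^d$. Each contains a component of $S$, and two that intersect share one. By connectedness, all components of $S$ carry the same model. It does not change when $[t_1,t_2]$ is enlarged, because $\phi$ determines the leaves and $h$ determines $b$.

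Thus $\phi$ is constant on every leaf that meets $\phi^{-1}(I)$. On any other leaf it takes only extreme values, so it is constant by connectedness. Each leaf now lies in a member of the cover, on which $U_0$ or $U_1$ is a model function. Since $U_i/h$ is a function of $\phi$, the function $he^{-b\cdot x}$ is constant on each leaf. Both statements extend to the axis by continuity. Finally, $U_0$ is a positive superharmonic model function, so $|b|\le\psi_+$ by Lemma~\ref{threshold}.
\end{proof}

\begin{proof}[Proof of (B)]
Fix nonproportional $U_0,U_1\in\cU$ and put $s=U_1/U_0$. If the class is a model class, then $\Omega$ misses the axis, as in Lemma~\ref{shape}, and Theorem~\ref{rep} gives \eqref{envelope}.

Conversely, assume \eqref{envelope}. Put $M_y=\min(U_0,U_1/y)$. We use two observations.
\begin{itemize}
\item[(i)] No harmonic function touches $M_y$ from below at a point where $s=y$. By the strong maximum principle, it would coincide nearby with both $U_0$ and $U_1/y$.
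\item[(ii)] Let $F\in\cC(h,\phi)$ be continuous, with $0\not\equiv F\le M_y$. Then $V_F\le M_y$, and on any connected open set disjoint from $\supp F$, the value coincides with some $U\in\cU$ satisfying $U\ge F$. Indeed, the infimum in \eqref{envelope} is attained at a given point by compactness. Lemma~\ref{snell} and the strong maximum principle then apply to $U-V_F$.
\end{itemize}

\emph{Step 1: on a box $O$ for $s$, every $U/U_0$ with $U\in\cU$ is a function of $s$.} Otherwise $s$ and $s'=U/U_0$ have independent gradients at some point $x_0$. We adapt the spike obstruction of \citet{Mo}. Put $y=s(x_0)$ and
\[
F_j=M_y\cdot\big(1-j|s-y|-j|s'-s'(x_0)|\big)^+.
\]
Let $B$ be a coordinate cube around $x_0$ whose first two coordinates are $s$ and $s'$. For large $j$, the set $B\setminus\supp F_j$ is connected. By (ii), there is $U^j\in\cU$ with $U^j\le M_y$ on this set and $U^j(x_0)\ge M_y(x_0)$. These sets increase to a dense subset of $B$. A subsequential limit of the $U^j$ therefore contradicts (i).

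\emph{Step 2: a continuous family joins $U_0$ to a multiple of $U_1$.} Choose levels $y_1<y_2$ in $s(O)$. Let $0\le\chi\le1$ be continuous, equal to one at $y_1$ and $y_2$, and zero on an open interval $I'\subset(y_1,y_2)$. For $y\in[y_1,y_2]$, the value of $M_y\chi(s)$ depends continuously on $y$, by monotonicity and homogeneity. On the box $O'=O\cap\{s\in I'\}$ it coincides, by (ii), with some $U^y\in\cU$.

For $y=y_1$, the ratio $U^y/U_0$ is at least one at the levels $y_1$ and $y_2$, and at most one on $O'$. By Step~1 it has a local minimum in $O$. Hence $U^{y_1}=U_0$. Similarly, $U^{y_2}=U_1/y_2$.

Lemma~\ref{shape} now shows that $U_0$ and $U_1$ are functions of one model on $\Omega$, with $s$ strictly monotone in $\rho$. So $\cC(h,\phi)$ contains the model class, and $|b|\le\psi_+$. By Step~1 and unique continuation, every member of $\cU$ is a function of this model.

\emph{Step 3: $\phi$ is constant on leaves.} Suppose that $x,x'\in\Omega$ lie on one leaf and $\phi(x)\ne\phi(x')$. Put $y=s(x)$ and $F=M_y\chi(\phi)$, where $0\le\chi\le1$ is continuous, equal to one at $\phi(x)$, and zero near $\phi(x')$. Every majorant $U\in\cU$ of $F$ satisfies $U\ge M_y$ at $x$, and hence at $x'$. By \eqref{envelope}, $V_F(x')=M_y(x')$. Since $V_F\le M_y$ and $V_F$ is harmonic near $x'$, this contradicts (i).

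Since $U_0/h$ is a function of $\phi$, the function $he^{-b\cdot x}$ is also constant on leaves. The two classes are therefore equal.
\end{proof}

Theorem~\ref{list} shows that the linear and radial classes can be enlarged by exponential weights and by tubes, and that no other nondegenerate one-dimensional reduction exists.

\subsection{Exponentially Weighted Linear Payoff}

Let $k=1$ and $0<|b|<\psi_+$, and put $p^*=\sqrt{\psi_+^2-|b|^2}$. Solutions of \eqref{ric} with $|p|>p^*$ blow up in one direction. Up to a factor, the positive solutions of \eqref{modelode} are therefore $e^{\pm p^*y}$ and the functions $g_c$, $c\in\R$, given by the elementary integrals
\[
y-c=\int_0^p\frac{dq}{R(q)},\qquad\log g_c(y)=\int_0^p\frac{q\,dq}{R(q)},\qquad|p|<p^*.
\]
The corresponding worst case generator is $\theta^*=\kappa(b+pa)/\zeta$. It rotates continuously as the index passes the reference point $c$, whereas for $b=0$ it jumps. The index $a\cdot X$ has drift $-\kappa p/\zeta$, and its stationary density is proportional to
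\[
\left(\frac{\psi_+-\zeta}{\zeta-\psi_-}\right)^{\kappa/\sqrt{\kappa^2+2r}}.
\]
At $b=0$ this expression is the Laplace density of \citet{AC21}.

\subsection{Unweighted Payoff and General Ambiguity Sets}\label{anyK}

Without a weight, the classification extends to every ambiguity set.

\begin{theorem}\label{unweighted}
Let $X$ be a Brownian motion and let $K$ be any nonempty compact convex set. Let $\phi:\R^d\to\R$ be continuous, and suppose that $(1,\phi)$ is a nondegenerate reduction. Then $\phi$ is a function of a planar or tubular $\rho$. In the tubular case, the orthogonal projection of $K$ onto $E^\perp$ is a ball centred at the origin, possibly of radius zero.
\end{theorem}

\begin{proof}
Take $U_\lambda$, $S$ and $s$ from Lemma~\ref{family}. Since $h=1$, we have $U_\lambda=e^{\eta_\lambda(s)}$ on $S$. Let $G$ be a component of $S$, and let $y$ be the level of a noncritical point of $s$ in $G$. Then $\eta_\lambda$ is $C^2$ near $y$. At all points of nearby levels, \eqref{key2} holds for an interval of slopes $q$ of a fixed sign $\varepsilon$. At a critical point it would give $q\Delta s=2r$ on that interval, so these levels have no critical points.

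As in Lemma~\ref{local}, $|\nabla s|$ is a function of $s$ there. For $\rho=\varepsilon\int ds/|\nabla s|$ we get $|\nabla\rho|=1$, and $\Delta\rho-2\sigma(\nabla\rho)$ is a function of $\rho$. The gradient lines of $\rho$ are straight. At signed distance $t$ along the line through $x$, this function equals
\[
\sum_i\frac{k_i(x)}{1+tk_i(x)}-2\sigma(\nabla\rho(x)),
\]
where the $k_i(x)$ are the eigenvalues of $\nabla^2\rho(x)$. This rational function of $t$ is the same for all $x$ on one level. Its value at infinity shows that $\sigma(\nabla\rho)$, and hence $\Delta\rho$, is a function of $\rho$.

By the Levi-Civita--Segre theorem, $\rho$ is planar or tubular on a component of these levels, up to sign and a constant. The level sets are closed, so they contain whole leaves. In the tubular case, $\sigma$ is therefore constant on the unit sphere of $E^\perp$, which is the stated condition on $K$. In both cases $(0,\rho)$ is an isoparametric pair off the axis. By unique continuation, $U_0$ and $U_1$ are functions of $\rho$ on the components of $\{\phi>t_1\}$ and $\{\phi<t_2\}$, respectively, that contain $G$.

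We now conclude as in Theorem~\ref{list}(A). Step~2 of that proof is immediate here, because the nonconstant functions $U_0$ and $U_1$ themselves determine the leaves.
\end{proof}

\section{Payoff Homogeneous in Two Harmonic Functions}

We finally consider Brownian factors with $K=[-\kappa,\kappa]^d$ and $\kappa\ge0$. This is the ambiguity structure discussed in Subsection~4.2 of \citet{AC21}. For $\kappa>0$, Theorem~\ref{unweighted} shows that the radius does not give a nondegenerate reduction. Weights, however, produce many solvable classes.

For $q>0$, let $\psi_\pm(q)=\kappa\pm\sqrt{\kappa^2+2q}$ and
\[
\Gamma_q(y)=\frac{\psi_+(q)e^{\psi_-(q)|y|}-\psi_-(q)e^{\psi_+(q)|y|}}{\psi_+(q)-\psi_-(q)}.
\]
This is the even solution of $\frac12\Gamma''-\kappa|\Gamma'|=q\Gamma$ used by \citet{AC21}. Let $T_0$ and $T_1$ be disjoint nonempty finite subsets of $\{\mathbf q\in(0,\infty)^d:\sum_iq_i=r\}$. Choose coefficients $c_{\mathbf q}>0$, and define
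\[
u_j(x)=\sum_{\mathbf q\in T_j}c_{\mathbf q}\prod_{i=1}^d\Gamma_{q_i}(x_i),\quad j=0,1,\qquad s=\frac{u_1}{u_0}.
\]
Each $u_j$ solves the linear equation $\frac12\Delta u-\kappa\sum_i\sgn(x_i)\partial_iu=ru$. Since $\Gamma_q'/\Gamma_q$ is comparable to $\tanh$, there are constants $0<c\le C$ such that
\begin{equation}\label{signs}
c\,u_j|\tanh x_i|\le\sgn(x_i)\,\partial_iu_j\le C\,u_j|\tanh x_i|.
\end{equation}
Hence $\alpha u_0+\beta u_1$ is harmonic for all $\alpha,\beta\ge0$. Moreover, if $0<\varepsilon\le c/(2C)$ and $y>0$, then $u_1-\varepsilon yu_0$ is positive and harmonic near $\{s\ge y\}$, with bounded logarithmic gradient on that set.

The lower bound for the value needs a separate argument here, because not every signed combination of $u_0$ and $u_1$ is harmonic.

\begin{lemma}\label{hit}
(A) Under any bounded drift, $X$ leaves $\{y_1<s<y_2\}$ in finite time, for $0<y_1<y_2<\infty$.

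\noindent(B) Let $\tau_y$ be the hitting time of $\{s=y\}$, where $y>0$. If $s(x)<y$, then
\[
w(x):=\inf_\theta\E_x^\theta\left[e^{-r\tau_y}u_1(X_{\tau_y})\one_{\{\tau_y<\infty\}}\right]\ge u_1(x).
\]
The same holds with $u_0$ in place of $u_1$ if $s(x)>y$.
\end{lemma}

\begin{proof}
The function $\log s$ is Lipschitz, and it differs by a bounded amount from
\[
L(x)=\max_{\mathbf q\in T_1}\sum_i\psi_+(q_i)|x_i|-\max_{\mathbf q\in T_0}\sum_i\psi_+(q_i)|x_i|.
\]
Finitely many closed convex cones with nonempty interior cover $\R^d$, on each of which $L$ is linear and, since $T_0\cap T_1=\emptyset$, nonconstant. Each cone contains a direction along which $L$ changes. Moving in that direction shows that every point of $\{y_1<s<y_2\}$ is within a fixed distance of a unit ball outside this set. Under a bounded drift, the conditional probability of being in that ball one time unit later has a positive lower bound. This proves (A).

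For (B), we first show that $w/u_1$ is bounded away from zero. Take $\mathbf q\in T_1$ and, with any choice of signs, put $\nu_i=\pm\sqrt{\kappa^2+2q_i}$ and $p_i=\nu_i+\kappa\sgn\nu_i$. All vectors $(\sqrt{\kappa^2+2q_i'})_i$ with $\mathbf q'\in T_0\cup T_1$ have the same length, so the Cauchy--Schwarz inequality gives $L(\nu)>0$. Consequently $\tau_y$ has a finite mean $\bar\tau$ when $X$ has the constant drift $\nu$.

Write the expectation under $\Q^\theta$ as an expectation under this drift, and apply Jensen's inequality. Since $|\nu+\theta_t|\le|p|$, we obtain
\[
\log\E_x^\theta\left[e^{-r\tau_y+p\cdot X_{\tau_y}}\one_{\{\tau_y<\infty\}}\right]\ge p\cdot x+\left(p\cdot\nu-r-\tfrac12|p|^2\right)\bar\tau=p\cdot x.
\]
The equality holds because $p\cdot\nu-\frac12|p|^2=\sum_i(\frac12p_i^2-\kappa|p_i|)=\sum_iq_i=r$. The function $u_1$ is comparable to the maximum of the finitely many exponentials $e^{p\cdot x}$. Therefore $c^*:=\inf_{\{s<y\}}w/u_1>0$.

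Suppose that $c^*<1$. Choose $0<\varepsilon\le c/(2C)$ with $c^*\le1-\varepsilon$. For $0<y'<s(x)$, put
\[
U=\frac{c^*}{1-\varepsilon}\,(u_1-\varepsilon y'u_0).
\]
Then $U=c^*u_1\le w$ on $\{s=y'\}$, and $U\le u_1$ on $\{s=y\}$. The conditional law of a prior after the exit from $\{y'<s<y\}$ is again a prior. Part (A) and Lemma~\ref{ver}(B) therefore give $w(x)\ge U(x)$. Letting $y'\downarrow0$ yields $w\ge c^*u_1/(1-\varepsilon)$ on $\{s<y\}$, a contradiction. Interchanging $T_0$ and $T_1$ proves the last assertion.
\end{proof}

\begin{theorem}\label{cube}
Let $X$ be a Brownian motion and $K=[-\kappa,\kappa]^d$. Let $F=u_0f(s)$, with $u_0,u_1$ as above and $f\ge0$ Borel. Then
\begin{equation}\label{cubeenv}
V_F(x)=\inf\{\alpha u_0(x)+\beta u_1(x):\ \alpha,\beta\ge0,\ \alpha+\beta t\ge f(t)\text{ for all }t>0\}.
\end{equation}
The infimum is attained when it is finite. We have $V_F(x)=F(x)$ if and only if $s(x)$ maximizes $f(t)/(\alpha+\beta t)$ for some $\alpha,\beta\ge0$, not both zero. The generator $\theta^*_{i,t}=\kappa\sgn(X_{i,t})$ gives a worst case measure for every $f$ and every $x$.
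\end{theorem}

\begin{proof}
Lemma~\ref{ver}(A) gives the upper bound with the stated $\theta^*$, and a finite infimum is attained by compactness. Put $y=s(x)$, write the infimum as $vu_0(x)$, and let $f(y)<m<v$. Consider the lines $g_\lambda(t)=m(1-\lambda+\lambda t/y)$, $\lambda\in[0,1]$. Define $P_\pm\subseteq[0,1]$ as in the proof of Theorem~\ref{rep}. They are relatively open and cover $[0,1]$.

If they share a point $\lambda$, then $g_\lambda<f$ at two levels on opposite sides of $y$. Lemmas~\ref{ver}(B) and~\ref{hit}(A) give $V_F(x)\ge mu_0(x)$.

Otherwise one of the two sets is all of $[0,1]$. If it is $P_+$, then $F\ge(m/y)u_1$ on some level above $y$. If it is $P_-$, then $F\ge mu_0$ on some level below $y$. In both cases Lemma~\ref{hit}(B) gives $V_F(x)\ge mu_0(x)$. This proves \eqref{cubeenv}, and the remaining assertions follow as in Theorem~\ref{rep}.
\end{proof}

The ratio $s$ is even and has no local extremum. It is therefore not a function of a planar or tubular $\rho$, and none of these classes lies in a model class. Since $\kappa=0$ is allowed, this also shows that the assumption $\kappa>0$ in Theorem~\ref{list} cannot be dropped.

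\subsection{A Straddle with Curved Boundaries}

Let $d=2$ and $q_1+q_2=r$, with $q_1>q_2>0$. Take
\[
u_1=\Gamma_{q_1}(x_1)\Gamma_{q_2}(x_2),\qquad u_0=\Gamma_{q_2}(x_1)\Gamma_{q_1}(x_2),\qquad F=\sqrt{u_0u_1}\,|\log s|.
\]
Then $\log s=\eta(x_1)-\eta(x_2)$, where $\eta=\log(\Gamma_{q_1}/\Gamma_{q_2})$. The function $f(t)=\sqrt t\,|\log t|$ is concave on each side of $t=1$. Its two branches have a common tangent at $\log t=\pm y^*$, where $y^*\approx2.399$ solves $y\tanh(y/2)=2$. By \eqref{cubeenv},
\[
V_F(x)=\begin{cases}\dfrac{y^*}{2\cosh(y^*/2)}\,\big(u_0(x)+u_1(x)\big),&|\eta(x_1)-\eta(x_2)|<y^*,\\[2mm] F(x),&\text{otherwise.}\end{cases}
\]
The continuation region contains both diagonals and is bounded by four curves. For $\kappa>0$, the factors under the worst case measure have the stationary density $\kappa^2e^{-2\kappa(|x_1|+|x_2|)}$.

\section{Conclusions}

The harmonic envelope representation extends to every isoparametric pair that admits a positive solution, for smooth nonexplosive elliptic diffusions and compact convex ambiguity sets. Under ball ambiguity it covers every nondegenerate one-dimensional reduction whose statistic has connected level sets and no extreme values. For Brownian factors and a ball, the maximal such classes are planar or tubular with an exponential weight, and no restriction on the continuous statistic is needed. The shape of the ambiguity set matters, since the cube loses the radial class and gains others.

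Three questions remain open here. We have not classified weighted reductions for general ambiguity sets. We have not described reductions to two or more dimensions, for which Theorem~\ref{list}(B) rules out the envelope formula under its assumptions. Finally, our converse results concern whole classes of payoffs. They do not exclude an explicit solution for an individual payoff, such as $|x|^2$ under cube ambiguity.

\begin{thebibliography}{99}

\bibitem[Alvarez and Christensen(2019)]{AC19}
Alvarez E., L. H. R. and Christensen, S. (2019). A solvable two-dimensional optimal stopping problem in the presence of ambiguity. arXiv:1905.05429.

\bibitem[Alvarez and Christensen(2021)]{AC21}
Alvarez E., L. H. R. and Christensen, S. (2021). A class of solvable multidimensional stopping problems in the presence of Knightian uncertainty. \emph{Adv. Appl. Probab.} 53, 400--424. Numbering refers to arXiv:1907.04046 (July 2019).

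\bibitem[Aronszajn(1957)]{Ar}
Aronszajn, N. (1957). A unique continuation theorem for solutions of elliptic partial differential equations or inequalities of second order. \emph{J. Math. Pures Appl.} 36, 235--249.

\bibitem[Beibel and Lerche(1997)]{BL}
Beibel, M. and Lerche, H. R. (1997). A new look at optimal stopping problems related to mathematical finance. \emph{Statist. Sinica} 7, 93--108.

\bibitem[Bene\v{s}(1971)]{Be}
Bene\v{s}, V. E. (1971). Existence of optimal stochastic control laws. \emph{SIAM J. Control} 9, 446--472.

\bibitem[Brustad(2020)]{Br}
Brustad, K. K. (2020). Segre's theorem. An analytic proof of a result in differential geometry. arXiv:2002.03377.

\bibitem[Chen and Epstein(2002)]{CE}
Chen, Z. and Epstein, L. (2002). Ambiguity, risk, and asset returns in continuous time. \emph{Econometrica} 70, 1403--1443.

\bibitem[Cheng and Riedel(2013)]{CR}
Cheng, X. and Riedel, F. (2013). Optimal stopping under ambiguity in continuous time. \emph{Math. Financ. Econ.} 7, 29--68.

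\bibitem[Christensen(2013)]{Ch}
Christensen, S. (2013). Optimal decision under ambiguity for diffusion processes. \emph{Math. Methods Oper. Res.} 77, 207--226.

\bibitem[Christensen and Irle(2011)]{CI}
Christensen, S. and Irle, A. (2011). A harmonic function technique for the optimal stopping of diffusions. \emph{Stochastics} 83, 347--363.

\bibitem[Dayanik and Karatzas(2003)]{DK}
Dayanik, S. and Karatzas, I. (2003). On the optimal stopping problem for one-dimensional diffusions. \emph{Stochastic Process. Appl.} 107, 173--212.

\bibitem[Dynkin and Yushkevich(1969)]{DY}
Dynkin, E. B. and Yushkevich, A. A. (1969). \emph{Markov Processes: Theorems and Problems}. Plenum Press.

\bibitem[Friedman(1982)]{Fr}
Friedman, A. (1982). \emph{Variational Principles and Free-Boundary Problems}. Wiley.

\bibitem[Gilbarg and Trudinger(2001)]{GT}
Gilbarg, D. and Trudinger, N. S. (2001). \emph{Elliptic Partial Differential Equations of Second Order}. Springer.

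\bibitem[Gilboa and Schmeidler(1989)]{GS}
Gilboa, I. and Schmeidler, D. (1989). Maxmin expected utility with non-unique prior. \emph{J. Math. Econom.} 18, 141--153.

\bibitem[Kosmala and Moriarty(2023)]{KM}
Kosmala, T. and Moriarty, J. (2023). Optimal stopping with nonlinear expectation: geometric and algorithmic solutions. arXiv:2306.17623.

\bibitem[Krylov(1980)]{Kr}
Krylov, N. V. (1980). \emph{Controlled Diffusion Processes}. Springer.

\bibitem[Magnanini and Marini(2015)]{MM}
Magnanini, R. and Marini, M. (2015). The Matzoh ball soup problem: a complete characterization. arXiv:1505.02638.

\bibitem[Moriarty(2026)]{Mo}
Moriarty, J. (2026). Iterated harmonic envelopes for multidimensional optimal stopping. arXiv:2505.09725, version of November 2026.

\bibitem[Riedel(2009)]{Ri}
Riedel, F. (2009). Optimal stopping with multiple priors. \emph{Econometrica} 77, 857--908.

\bibitem[Segre(1938)]{Se}
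Segre, B. (1938). Famiglie di ipersuperficie isoparametriche negli spazi euclidei ad un qualunque numero di dimensioni. \emph{Atti Accad. Naz. Lincei Rend.} 27, 203--207.

\end{thebibliography}

\end{document}
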